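# Dimension, Distortion and Time in Certifying Sparse Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to certify that no small fraction of a Gaussian sample carries much of its variance in any direction, and we give a certificate for every time budget. It shows that a random $d$-dimensional subspace of $\mathbb R^n$ has distortion at most $\Delta$ in time $n^{O(1)}\exp(\tilde O(d^2/(n\Delta^4)))$. A lower bound for low-degree tests matches this exponent up to logarithmic factors. This answers a question of Diakonikolas, Hopkins, Pensia and Tiegel. The certificate also yields an algorithm that estimates a Gaussian covariance to constant relative spectral error from $O(d+\eta^2d^2\log^2 n/\ell)$ samples, an $\eta$ fraction of them corrupted, in time $n^{O(\ell)}$. Both results improve on earlier work even in polynomial time. The analysis rests on an inequality for matrix Gaussian chaos whose leading term pays only the square root of the logarithm of the matrix size.

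## 1 Introduction

Many problems in high dimensional learning require a guarantee that a few data points cannot dominate any direction. Examples include outlier-robust estimation, sparse principal component analysis, and finding sparse vectors in subspaces. For $n$ Gaussian points in $\mathbb R^d$, every $\eta$ fraction of the points carries a small part of the variance as soon as $n\gg d$ and $\eta\ll1$. Algorithms need to *certify* this property, which appears to require either more samples or more time. In geometric terms, such a certificate shows that the column space of the data matrix has $\ell_1/\ell_2$ distortion $\Delta=O(\eta^{-1/2})$.

The fourth moment certificate of Barak et al. [2] works when $n\gg\eta d^2$. Diakonikolas, Hopkins, Pensia and Tiegel [7] reached $n\gg\eta^2d^{2+\epsilon}$ in time $n^{O(1/\epsilon)}$, and $n\gg \eta^2d^2$ in quasi-polynomial time. Guruswami, Hsieh and Raghavendra [12] gave subexponential algorithms for constant distortion. Section 1.2.2 of [7] poses the open problem of identifying "a full three-way tradeoff among dimension, distortion, and running time."

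We identify this tradeoff. The table gives the distortion certified by each method, without logarithmic factors.

| Method | Time | Distortion |
|---|---|---|
| Schatten norms [7] | $n^{O(1/\epsilon)}$ | $1+d^{\epsilon}(d^2/n)^{1/4}$ |
| Schatten norms [7] | $n^{O(\log d)}$ | $1+(d^2/n)^{1/4}$ |
| Enumeration of subsets, as in [10, 17] | $n^{O(\ell)}$ | $1+(d/\ell)^{1/4}$ |
| Subexponential certificates [12] | $n^{O(\ell)}$ | $O(1)$, provided $\ell\ge d^2/n$ |
| **This paper, every $\ell\ge1$** | $n^{O(\ell)}$ | $1+(d^2/(n\ell))^{1/4}$ |

For instance, take $d=n^{3/4}$ and $\Delta=n^{1/16}$. The earlier methods need time $\exp(\tilde O(n^{1/2}))$, and ours needs $\exp(\tilde O(n^{1/4}))$.

The obstacle for moment certificates is that a direction aligned with a single sample already has a fourth moment sum of order $d^2$. We instead square the centered covariance of the chosen points. The terms that involve one sample are then bounded by the very quantity being certified. The terms that involve two samples are controlled by one random matrix.

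Our contributions are the following.

- Theorem 1a certifies sparse singular values at every time budget, and Corollary 3 gives the tradeoff for distortion.
- Theorem 1b gives the corresponding tradeoff for robust covariance estimation. In polynomial time it lowers the sample size from $\tilde O(\eta^2d^{2+2\epsilon}+d^{1+\epsilon})$ [7] to $\tilde O(\eta^2d^2)+O(d)$.
- Theorem 2 is the matrix chaos inequality behind these results. Theorem 4 shows that both tradeoffs are optimal for low-degree tests, up to logarithmic factors.

**Notations and Preliminaries**

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{Id}$ for the identity. The letters $c,C$ denote positive absolute constants that may change between lines, and $n$ is larger than an absolute constant. The matrix $X\in\mathbb R^{n\times d}$ has rows $X_1,\dots,X_n$, and $d\le n$.

**Definition 1 (Sparse Singular Value).** The square of the largest $k$-sparse singular value of $X$ is
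$$\lambda_k(X)=\max_{|S|\le k}\ \max_{\|v\|=1}\ \sum_{i\in S}\langle X_i,v\rangle^2 .$$

**Definition 2 (Distortion).** The distortion of a subspace $E\subseteq\mathbb R^n$ is $\max_{y\in E\setminus\{0\}}\sqrt n\,\|y\|/\|y\|_1$.

**Definition 3 (Pseudo-expectation).** A pseudo-expectation of degree $t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $t$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$. It satisfies the equation $g=0$ if $\tilde{\mathbb E}[gp]=0$ whenever $\deg(gp)\le t$.

Evaluation at a solution of the equations is a pseudo-expectation. Pseudo-expectations obey the Cauchy–Schwarz inequality. In $O(n)$ variables, optimizing over them is a semidefinite program of size $n^{O(t)}$. As is customary, we work with real inputs and disregard numerical precision in eigenvalue and semidefinite computations.

## 2 Certifying Sparse Singular Values

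**Certification.** A certifier for a quantity must output an upper bound on it for *every* input $X$. Its quality is the size of that bound when the rows $X_i$ are independent $N(0,\mathrm{Id}_d)$ vectors.

**Parameters.** We put $\eta=k/n$. The integer $\ell\ge1$ sets the time budget, and all pseudo-expectations have degree $4\ell+4$. With $C_0$ a large absolute constant, define
$$\xi=\frac{d^2\log n}{n\ell},\qquad B=C_0d,\qquad f(y)=y^4\Big(1-\frac{y^2}{B}\Big)^{\ell}.$$

**Padding.** We regard $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^{2d}$, and write $\Pi$ for the projection onto them. The extra coordinates serve only to handle an unknown covariance in Theorem 1b.

### 2.1 Special Cases and Applications

**Example 1 (Random Subspaces).** The column space of a Gaussian $X$ is a uniformly random subspace. Certifying small distortion rules out sparse and approximately sparse vectors in it. This is the refutation version of the planted sparse vector problem [20].

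**Example 2 (Robust Covariance Estimation).** Let $\Sigma\succ0$ be unknown. An adversary inspects the samples $\Sigma^{1/2}X_i$ and replaces at most $k=\eta n$ of them arbitrarily. Given the resulting points $Z_1,\dots,Z_n$, the learner must estimate $\Sigma$ in relative spectral norm. We call the replaced points outliers and the others inliers.

### 2.2 The Certificate and the Estimator

Assume here that $\ell\log n\le d$. For larger $\ell$, the time budget permits a search over a net of the sphere.

Let $H_\ell$ be the space of symmetric tensors in $(\mathbb R^{2d})^{\otimes\ell}$. For a $2d\times2d$ matrix $A$, let $[A]$ be the compression of $A\otimes \mathrm{Id}^{\otimes(\ell-1)}$ to $H_\ell$. Put $Y_i=X_iX_i^\top-\Pi$. Define a symmetric block matrix $K$, indexed by the $\ell$-element subsets of $\{1,\dots,n\}$, by
$$K_{I,I'}=\begin{cases}[Y_jY_i]&\text{if } I\setminus I'=\{i\}\text{ and } I'\setminus I=\{j\},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
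The order of the factors matters. For $\ell=1$ and $n\gg d$, the opposite order would give a matrix of norm about $nd$.

Let $M(X)$ be the maximum of $\tilde{\mathbb E}\sum_i f(\langle X_i,v\rangle)$ over pseudo-expectations in $v\in\mathbb R^{2d}$ that satisfy $\|v\|^2=1$.

**Certifier.** Compute $\lambda_{2\ell}(X)$ by enumeration. If it exceeds $B$, output the trivial bound $\|X\|^2$. Otherwise output $\hat\lambda_k=B$ for $k<2\ell$, and for $k\ge2\ell$ output
$$\hat\lambda_k=\min\Big\{4B+2k+3\sqrt{k\|K\|/\ell},\ \ B+\sqrt{2kM(X)}\Big\}.\tag{2}$$

**Filter.** Start with $W=\{1,\dots,n\}$, and put $k'=\max(k,2\ell)$. In each round compute
$$\Sigma_W=\frac1n\sum_{i\in W}Z_iZ_i^\top,\qquad z_i=(2\Sigma_W)^{-1/2}Z_i .$$
Run the following tests in order. Each maximizes $\sum_{i\in W}\tau_i$ over a family of scores and compares the maximum with a threshold. Here $v\in\mathbb R^d$, and $C_1$ is a large absolute constant.

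1. The scores are $\tau_i=\mathbf 1\{i\in S\}\langle z_i,v\rangle^2$, with $|S|\le2\ell$ and $\|v\|=1$. The threshold is $t_1=B$.
2. The scores are $\tau_i=\tilde{\mathbb E}\,u_i\langle z_i,v\rangle^2$, where $\tilde{\mathbb E}$ satisfies $u_i^2=u_i$, $\sum_{i=1}^nu_i=k'$ and $\|v\|^2=1$. The threshold is $t_2=C_1\big(d+\sqrt{k'n(\sqrt\xi+\log n)}\big)$.
3. The scores are $\tau_i=\tilde{\mathbb E}f(\langle z_i,v\rangle)$, where $\tilde{\mathbb E}$ satisfies $\|v\|^2=1$. The threshold is $t_3=C_1n(1+\xi)$.

At the first test whose maximum exceeds its threshold, delete one index $i\in W$ with probability proportional to $\tau_i$, and begin a new round. If no test exceeds its threshold, or if $\Sigma_W$ is singular, output $\hat\Sigma=\Sigma_W$.

Both algorithms run in time $n^{O(\ell)}$.

## 3 Main Results

**Theorem 1a (Certification).** *For every $\ell\ge1$, a deterministic algorithm running in time $n^{O(\ell)}$ outputs numbers $\hat\lambda_k\ge\lambda_k(X)$, $1\le k\le n$, for every $X$. If $X$ is Gaussian, then with probability at least $1-1/n$, for all $k=\eta n$,*
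$$\frac{\hat\lambda_k}{n}\le C\left(\frac dn+\sqrt\eta+\Big(\frac{\eta^2d^2\log^2n}{n\ell}\Big)^{1/4}\right).$$

**Theorem 1b (Robust Covariance Estimation).** *In the setting of Example 2, let $\ell\log n\le d$ and suppose that*
$$\varepsilon:=\sqrt{\frac dn}+\sqrt\eta+\Big(\frac{\eta^2d^2\log^2n}{n\ell}\Big)^{1/4}\le c .$$
*Then, with probability at least $1-1/n$, the filter outputs $\hat\Sigma$ with $(1-C\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+C\varepsilon)\Sigma$.*

**Remarks:**

1. For $\ell=1$, Theorem 1a replaces the factor $d^\epsilon$ in the certificate of [7] by $\sqrt{\log n}$. It also replaces the running time $n^{O(1/\epsilon)}$ by a fixed polynomial.
2. For $\eta$ below an absolute constant, Theorem 1b gives $0.9\Sigma\preceq\hat\Sigma\preceq1.1\Sigma$ once $n\ge C(d+\eta^2d^2\log^2n/\ell)$. There is no dependence on the condition number of $\Sigma$.
3. An unknown mean is removed by taking differences of disjoint pairs of samples. This halves $n$ and at most doubles $\eta$.

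### 3.1 A Matrix Chaos Inequality

**Theorem 2.** *Let $A_1,\dots,A_n$ be real $N\times N'$ matrices, and put $a=\|\sum_iA_iA_i^\top\|$ and $b=\|\sum_iA_i^\top A_i\|$. Let $U_1,\dots,U_n$ be independent $N(0,\mathrm{Id}_d)$ vectors. For every $q\ge\max(1,\log 2N)$,*
$$\Big(\mathbb E\Big\|\sum_{i\ne j}\langle U_i,U_j\rangle A_jA_i^\top\Big\|^q\Big)^{1/q}\le C\Big(\sqrt{q\,d\,ab}+q(a+b)\Big).$$

**Note:** Iterating the noncommutative Khintchine inequality, as in [14, 1], puts a factor $q$ in front of $\sqrt{dab}$. Our matrices have $q\asymp\ell\log n$, so that factor would cancel the whole gain from the larger time budget.

### 3.2 Distortion of Random Subspaces

**Corollary 3.** *Let $d\le cn$ and $\ell\ge1$. There is a certifier for the distortion of the column space of $X$ that runs in time $n^{O(\ell)}$. For Gaussian $X$, with probability at least $1-2/n$, its output is at most*
$$C\left(1+\Big(\frac{d^2\log^2n}{n\ell}\Big)^{1/4}\right).$$
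*Thus every $\Delta$ above an absolute constant is certified in time $n^{O(1)}\exp\big(O(d^2\log^3n/(n\Delta^4))\big)$.*

### 3.3 A Matching Low-Degree Bound

Let $\mathcal Q$ be the law of a standard Gaussian $X$. For $\eta\in(0,1/2]$ and $\delta\in(0,1]$, define a planted law $\mathcal P$ as follows. Draw a uniform unit vector $v\in\mathbb R^d$. Given $v$, the rows are independent and standard Gaussian on $v^\perp$. Their components along $v$ are drawn independently from
$$(1-\eta)\,N(0,1-\delta)+\eta\,N\Big(0,\,1+\delta\,\frac{1-\eta}{\eta}\Big).\tag{3}$$

**Theorem 4.** *Suppose that $\delta\ge\sqrt{d/n}$ and $\gamma:=\delta^4nD/(\eta^2d^2)\le1/400$. Then every polynomial $p$ of degree at most $D$ satisfies*
$$|\mathbb E_{\mathcal P}\,p-\mathbb E_{\mathcal Q}\,p|\le C\sqrt{\gamma\operatorname{Var}_{\mathcal Q}p}.$$

To compare this with the upper bounds, let $\eta n\to\infty$.

- Take $\delta=1$ and $\eta=1/(3\Delta^2)$. With high probability under $\mathcal P$, the nonzero vector $Xv$ has at most $2\eta n$ nonzero entries, so the distortion exceeds $\Delta$. Certifying distortion $\Delta$ therefore distinguishes $\mathcal P$ from $\mathcal Q$. Polynomials of degree $o(d^2/(n\Delta^4))$ fail to separate these laws.
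- With high probability, a sample from $\mathcal P$ is a $2\eta$-corruption of a sample from $N(0,\mathrm{Id}-\delta vv^\top)$. For $\delta<1$, estimation to relative error $\delta/3$ therefore distinguishes the two laws. Polynomials of degree $o(\eta^2d^2/(n\delta^4))$ fail to separate them, which matches the last term in Theorem 1b.

## 4 Discussions and Related Work

**Optimality:** The upper bounds are unconditional. The lower bound concerns low-degree tests, where degree $D$ is the usual proxy for time $n^{\tilde\Theta(D)}$ [19]. This is the standard of optimality used in [7], and it is not a lower bound against all algorithms. The polynomial-time threshold $n\approx\eta^2d^2$ was identified in [20, 5, 7]. Theorem 4 follows the calculation of Mao and Wein [20], and we include it because we need linear dependence on $D$.

**Techniques:** Squaring out one mode of a tensor and flattening with exchanged indices is a known device for random tensors of order three [3, 11, 16]. Matrices indexed by subsets are the Kikuchi matrices of [23], used for odd orders in [13]. Symmetric tensor powers play a similar role in [21, 15].

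The matrix (1) combines these constructions. It uses *sets* for the samples and *symmetric tensors* for the direction. Because a set cannot repeat a sample, a direction aligned with one sample is counted only once.

The proof of Theorem 2 adapts Buchholz's bound on pairings [4]. The filter follows the scheme of [8, 9]. Our estimator, like that of [7], is built on a certificate for sparse singular values, an approach that goes back to the moment certificates of [18]. The quantity $M(X)$ serves only to remove a logarithm from the term $\sqrt\eta$. Suppressing the largest terms of a fourth moment is also the idea behind [12].

**Future Directions:** We have not determined the exact logarithmic factors. When $n\ell$ is much larger than $d^2$, higher moments can improve the term $\sqrt\eta$. This does not affect Corollary 3, but it matters for estimation to high accuracy. A sum-of-squares lower bound matching Theorem 4 would also be of interest.

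## 5 Proof Outline

This section derives Theorems 1a and 1b and Corollary 3 from three lemmas. The lemmas and Theorems 2 and 4 are proved in full in the appendices.

### 5.1 Proof of Theorem 1a

By Fact 8 in Appendix D, with probability at least $1-n^{-2}$,
$$\lambda_m(X)\le C\big(d+m\log(en/m)\big)\le C\big(d+\sqrt{mn}\big)\qquad\text{for all }m\le n.\tag{4}$$

**Case 1: $\ell\log n>d$.** Take a $1/4$-net of the unit sphere of $\mathbb R^d$, of size $e^{O(d)}=n^{O(\ell)}$. Output twice the maximum, over the net, of the sum of the $k$ largest values $\langle X_i,v\rangle^2$. The output lies between $\lambda_k(X)$ and $2\lambda_k(X)$, so (4) proves the claim.

**Case 2: $\ell\log n\le d$.** Choose $C_0$ so that (4) implies $\lambda_{2\ell}(X)\le B/4$. The following lemmas concern this case.

**Lemma 5.** *Let $X$ be arbitrary and let $2\ell\le k\le n$. If $\tilde{\mathbb E}$ satisfies $u_i^2=u_i$, $\sum_iu_i=k$ and $\|v\|^2=1$, with $v\in\mathbb R^{2d}$, then*
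$$\tilde{\mathbb E}\sum_iu_i\langle X_i,v\rangle^2\le4\lambda_1(X)+2k+3\sqrt{k\|K\|/\ell}.$$

**Lemma 6.** *For Gaussian $X$, with probability at least $1-n^{-2}$, we have $\|K\|/\ell\le Cn(\sqrt\xi+\log n)$.*

**Lemma 7.**

*(a) If $\|x\|^2\le B$ and $\tilde{\mathbb E}$ satisfies $\|v\|^2=1$, then $\tilde{\mathbb E}f(\langle x,v\rangle)\ge0$.*

*(b) Every finite family $z$ of points with $\lambda_{2\ell}(z)\le B$ satisfies*
$$\lambda_k(z)\le B+\Big(2k\max_{\|v\|=1}\sum_if(\langle z_i,v\rangle)\Big)^{1/2}.$$

*(c) For Gaussian $X$, with probability at least $1-2n^{-2}$, we have $M(X)\le Cn(1+\xi)$.*

Lemma 5, applied to point evaluations, and Lemma 7(b) show that (2) is an upper bound on $\lambda_k(X)$ for every input on which it is used. The other outputs are clearly valid. For Gaussian $X$, Lemmas 6 and 7(c) give
$$\hat\lambda_k\le C\Big(d+\sqrt{kn\,\min\{\sqrt\xi+\log n,\ 1+\xi\}}\Big).$$
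Treating $\xi\le\log n$ and $\xi>\log n$ separately shows that
$$\min\{\sqrt\xi+\log n,\ 1+\xi\}\le1+2\sqrt{\xi\log n}.\tag{5}$$
Substituting the value of $\xi$ proves the theorem. ∎

### 5.2 Proof of Theorem 1b

Condition on (4), on the conclusions of Lemmas 6 and 7(c), and on $\|X^\top X/n-\mathrm{Id}\|\le C\sqrt{d/n}$. By Fact 8 and $d\ge\log n$, these all hold with probability $1-O(n^{-2})$. Fix the adversary's choices, and put $m=2k+\lceil16\log n\rceil$.

**The inliers have small scores.** Consider a round that begins after fewer than $m$ deletions. At most $k+m$ original samples have been replaced or deleted. By (4), $\lambda_{k+m}(X)\le C\varepsilon n$. Hence
$$\Sigma_W\succeq(1-C\varepsilon)\Sigma\succeq\Sigma/2.\tag{6}$$
Every inlier thus has $z_i=RX_i$, where $R=(2\Sigma_W)^{-1/2}\Sigma^{1/2}$ has norm at most one. The linear map
$$Ov=\big(R^\top v,\ (\mathrm{Id}-RR^\top)^{1/2}v\big)$$
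is an isometry from $\mathbb R^d$ into $\mathbb R^{2d}$, and $\langle z_i,v\rangle=\langle X_i,Ov\rangle$ for every inlier.

Substituting $Ov$ turns a pseudo-expectation used by the filter into one on the sphere of $\mathbb R^{2d}$. Under it, all the original samples have nonnegative scores, by $u_i=u_i^2$ and Lemma 7(a). The total score of the inliers in $W$ is therefore at most $\lambda_{2\ell}(X)$ in test 1, at most the bound of Lemma 5 with $k'$ in test 2, and at most $M(X)$ in test 3. For $C_1$ large, each of these is at most a quarter of the corresponding threshold.

**The filter stops early.** The scores of the outliers are also nonnegative. For test 3 this follows from Lemma 7(a), since passing test 1 gives $\|z_i\|^2\le B$ on $W$.

Each of the first $m$ deletions therefore removes an outlier with conditional probability at least $3/4$. There are at most $k\le m/2$ outliers. By the Azuma–Hoeffding inequality, the probability of making $m$ deletions is at most $e^{-m/8}\le n^{-2}$.

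**The output is accurate.** Outside this event, the filter stops with (6) in force and all three tests passed. Write $z_W=(z_i)_{i\in W}$. Test 2 gives $\lambda_k(z_W)\le t_2$. Tests 1 and 3, with Lemma 7(b), give $\lambda_k(z_W)\le B+\sqrt{2kt_3}$.

Since $\ell\log n\le d\le n$, we have $\ell n(\sqrt\xi+\log n)\le2nd$. Together with $k'\le k+2\ell$ and (5), this yields $\lambda_k(z_W)\le C\varepsilon n$.

The remaining outliers thus contribute at most $C\varepsilon\,\Sigma_W$ to $\Sigma_W$, and the inliers contribute at most $(1+C\varepsilon)\Sigma$. Rearranging gives $\Sigma_W\preceq(1+C\varepsilon)\Sigma$. With (6), this proves the theorem. ∎

### 5.3 Proof of Corollary 3

Let $\sigma$ be the least singular value of $X$. Suppose that $\sigma>0$ and $\hat\lambda_k\le\sigma^2/2$. For any $y=Xv$, the $k$ entries of largest magnitude carry at most half of $\|y\|^2$. Every other entry has magnitude at most $\|y\|_1/k$. Hence $\|y\|^2/2\le\|y\|_1^2/k$, and the distortion is at most $\sqrt{2n/k}$.

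The certifier outputs this bound for the largest such $k$, or $\sqrt n$ if there is none. For Gaussian $X$ with $d\le cn$, Fact 8 gives $\sigma^2\ge n/4$ with probability at least $1-1/n$. By Theorem 1a, we may then take
$$k=\Big\lfloor \frac{cn}{1+d\log n/\sqrt{n\ell}}\Big\rfloor\ge1 .$$
This gives the stated distortion. The time bound follows with $\ell=\lceil Cd^2\log^2n/(n\Delta^4)\rceil$. ∎

## Appendix A. Proofs of the Lemmas for Theorem 1

### A.1 Proof of Lemma 5

Put $\lambda=\tilde{\mathbb E}\sum_iu_i\langle X_i,v\rangle^2$, $\rho=\lambda_1(X)=\max_i\|X_i\|^2$, and $Y(u)=\sum_iu_iY_i$. Since $\tilde{\mathbb E}\|\Pi v\|^2\le1$, Cauchy–Schwarz gives
$$\lambda-k\le\tilde{\mathbb E}\langle v,Y(u)v\rangle\le\big(\tilde{\mathbb E}\|Y(u)v\|^2\big)^{1/2}.\tag{7}$$
Expand
$$\|Y(u)v\|^2=\sum_iu_i^2\,v^\top Y_i^2v+\Phi,\qquad \Phi=\sum_{i\ne j}u_iu_j\,v^\top Y_jY_iv .$$

**Terms with one sample.** We have
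$$Y_i^2=(\|X_i\|^2-2)X_iX_i^\top+\Pi\preceq\rho X_iX_i^\top+\mathrm{Id}.$$
The first sum therefore has pseudo-expectation at most $\rho\lambda+k$.

**Terms with two samples.** Let $\psi$ be the vector whose block at $I$ is $(\prod_{i\in I}u_i)\,v^{\otimes\ell}$. On the Boolean cube, with $s=\sum_iu_i$, counting the choices of $I$ and of $I\cap I'$ gives
$$\|\psi\|^2=\binom s\ell\|v\|^{2\ell},\qquad \psi^\top K\psi=\binom{s-2}{\ell-1}\|v\|^{2\ell-2}\,\Phi .$$
Here the binomial coefficients are polynomials in $s$. Reduction by $u_i^2=u_i$ does not increase degrees, so both identities hold under $\tilde{\mathbb E}$. There we may also replace $s$ by $k$ and $\|v\|^2$ by $1$.

The polynomial $\|K\|\|\psi\|^2-\psi^\top K\psi$ is a sum of squares of degree $4\ell$. Hence
$$\tilde{\mathbb E}\Phi\le\frac{\binom k\ell}{\binom{k-2}{\ell-1}}\|K\|=\frac{k(k-1)}{\ell(k-\ell)}\|K\|\le\frac{2k}{\ell}\|K\|.$$

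If $\lambda\le2k$, the claim holds. Otherwise (7) gives $\lambda^2/4\le\rho\lambda+k+2k\|K\|/\ell$. Thus $\lambda\le4\rho+2\sqrt{k+2k\|K\|/\ell}$, which implies the claim. ∎

### A.2 Proof of Lemma 6

**Splitting each sample.** Let $X'$ be an independent copy of $X$. The matrices $U=(X-X')/\sqrt2$ and $V=(X+X')/\sqrt2$ are independent and standard Gaussian, and
$$Y_i=2\,\mathbb E[U_iV_i^\top\mid X]=2\,\mathbb E[V_iU_i^\top\mid X].$$
Different rows are conditionally independent given $X$. So, for $i\ne j$,
$$Y_jY_i=4\,\mathbb E\big[\langle U_i,U_j\rangle V_jV_i^\top\mid X\big].\tag{8}$$

**Factoring the matrix.** Let $L_j$ map the basis vector of an $(\ell+1)$-set $J$ to the basis vector of $J\setminus\{j\}$ if $j\in J$, and to zero otherwise. For $i\ne j$, the $(I,I')$ entry of $L_jL_i^\top$ is one if $I\setminus I'=\{i\}$ and $I'\setminus I=\{j\}$, and zero otherwise.

Let $\beta_j:H_\ell\to H_{\ell-1}$ contract the first tensor factor with $V_j$. Then $\beta_j^\top\beta_i=[V_jV_i^\top]$. With $A_j=L_j\otimes\beta_j^\top$, equations (1) and (8) give
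$$K=4\,\mathbb E\Big[\sum_{i\ne j}\langle U_i,U_j\rangle A_jA_i^\top\ \Big|\ X\Big].\tag{9}$$
The matrices $A_j$ depend only on $V$.

**The two variance parameters.** Since $L_jL_j^\top\preceq\mathrm{Id}$,
$$a=\Big\|\sum_jA_jA_j^\top\Big\|\le\Big\|\sum_jV_jV_j^\top\Big\|=\lambda_n(V).$$

The matrix $\sum_jA_j^\top A_j$ is block diagonal. Its block at an $(\ell+1)$-set $J$ is $\sum_{j\in J}\beta_j\beta_j^\top$. For $\zeta\in H_{\ell-1}$, the tensor $\beta_j^\top\zeta$ is the average of the $\ell$ ways of inserting $V_j$ into $\zeta$. Therefore
$$\|\beta_j^\top\zeta\|^2=\frac1\ell\|V_j\|^2\|\zeta\|^2+\frac{\ell-1}{\ell}\big\|(V_j^\top\otimes\mathrm{Id})\zeta\big\|^2,$$
where the second term is absent if $\ell=1$. Summing over $j\in J$ gives
$$b=\Big\|\sum_jA_j^\top A_j\Big\|\le\frac{\ell+1}{\ell}\lambda_1(V)+\lambda_{\ell+1}(V)\le3\lambda_{\ell+1}(V).$$

**Conclusion.** Each $A_j$ has $N\le n^\ell(2d)^\ell$ rows, so $q=4\ell\log n$ is at least $\log2N$. Since $q\le4d\le 4n$, Fact 8 gives $\|a\|_{L^q}\le Cn$ and $\|b\|_{L^q}\le Cd$.

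Apply Jensen's inequality to (9), then Theorem 2 conditionally on $V$, and then Cauchy–Schwarz in $V$. This gives
$$(\mathbb E\|K\|^q)^{1/q}\le C\big(d\sqrt{qn}+qn\big)\le C\ell n(\sqrt\xi+\log n).$$
By Markov's inequality, $\|K\|$ exceeds $e$ times this bound with probability at most $e^{-q}\le n^{-2}$. ∎

### A.3 Proof of Lemma 7

For $\|x\|^2\le B$, let $F(x)$ be the compression to $H_{\ell+2}$ of
$$(xx^\top)^{\otimes2}\otimes(\mathrm{Id}-xx^\top/B)^{\otimes\ell}.\tag{10}$$
For other $x$, let $F(x)=0$. Put $\psi=v^{\otimes(\ell+2)}$.

**(a)** We have $F(x)\succeq0$ and $\tilde{\mathbb E}\,\psi^\top F(x)\psi=\tilde{\mathbb E}f(\langle x,v\rangle)$.

**(b)** Fix a unit vector $v$ and put $y_i=\langle z_i,v\rangle$. Since $y_i^2\le B$, all $f(y_i)$ are nonnegative. Fewer than $2\ell$ indices have $y_i^2>B/(2\ell)$, and together they contribute at most $B$ to $\sum_i y_i^2$. Every other index has $(1-y_i^2/B)^\ell\ge1/2$, and hence $y_i^4\le2f(y_i)$. Cauchy–Schwarz over at most $k$ such indices proves the claim.

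**(c)** We first bound $\|F(x)\|$ for $0<\|x\|^2\le B$. Averaging (10) over permutations of the tensor factors does not change its compression. Choose an orthonormal basis containing $x/\|x\|$, and put $\theta=\|x\|^2/B$. The averaged operator is diagonal in the product basis. On a basis tensor with $j$ factors equal to $x/\|x\|$, its value is zero if $j<2$, and otherwise
$$\frac{2B^2}{(\ell+2)(\ell+1)}\binom j2\theta^2(1-\theta)^{j-2}\le\frac{2B^2}{\ell^2}=:r .$$
The inequality holds because a binomial probability is at most one.

Let $\bar F=\mathbb EF(X_1)$. Since $0\preceq F(X_i)\preceq r\,\mathrm{Id}$, we have $\log\mathbb Ee^{F(X_i)/r}\preceq2\bar F/r$. Fact 9 gives
$$\mathbb E\operatorname{tr}\exp\Big(\frac1r\sum_iF(X_i)-\frac{2n}{r}\bar F\Big)\le\dim H_{\ell+2}\le n^{6\ell}.$$
Thus, with probability at least $1-n^{-2}$,
$$\sum_iF(X_i)\preceq2n\bar F+(8r\ell\log n)\,\mathrm{Id}.\tag{11}$$

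The matrix $F(x)$ is dominated by the compression of $(xx^\top)^{\otimes2}\otimes\mathrm{Id}^{\otimes\ell}$. Hence $\tilde{\mathbb E}\,\psi^\top\bar F\psi\le3\,\tilde{\mathbb E}\|\Pi v\|^4\le3$. On the event (4), all $\|X_i\|^2\le B$. Evaluating (11) on $\psi$ then gives $M(X)\le6n+Cn\xi$. ∎

## Appendix B. Proof of Theorem 2

We may assume that $a,b>0$. Put $s=\max(a,b)$.

**Decoupling.** Let $T$ be a uniformly random subset of $\{1,\dots,n\}$. The sum over $i\ne j$ equals four times the average over $T$ of the sum over $j\in T$, $i\notin T$. It suffices to bound the latter for fixed $T$.

Expanding the inner products writes this sum as $\sum_{m=1}^dG_m$, where the $G_m$ are independent copies of
$$G=QR^\top,\qquad Q=\sum_{j\in T}g_jA_j,\qquad R=\sum_{i\notin T}g_iA_i .$$
The $g_i$ are independent standard Gaussians, so $Q$ and $R$ are independent.

**Moments of one summand.** We claim that for every integer $p\ge1$,
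$$\|\mathbb E(GG^\top)^p\|\le((2p-1)!!)^2\,ab\,s^{2p-2}.\tag{12}$$

The word $(QR^\top RQ^\top)^p$ has $4p$ letters. By Wick's formula, its expectation is a sum over the $((2p-1)!!)^2$ ways of pairing the $Q$ letters among themselves and the $R$ letters among themselves. The term of a pairing is obtained by giving each pair an index, replacing each letter by the corresponding $A_i$ or $A_i^\top$, and summing over the indices.

Fix a pairing. Let $O_t$ be the set of pairs with exactly one letter among the first $t$ letters. Define a block matrix $M_t$ whose block rows are assignments of indices to $O_{t-1}$ and whose block columns are assignments to $O_t$. If two assignments agree on their common pairs, the block is letter $t$ with its assigned index. Otherwise the block is zero. The term of the pairing equals $M_1M_2\cdots M_{4p}$.

Write $E_i$ for the value of letter $t$ at index $i$.

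- If letter $t$ opens a pair, then $M_t$ is a direct sum of copies of the block row $(E_i)_i$. Its norm is $\|\sum_iE_iE_i^\top\|^{1/2}$.
- If letter $t$ closes a pair, then $M_t$ is a direct sum of copies of the block column $(E_i)_i$. Its norm is $\|\sum_iE_i^\top E_i\|^{1/2}$.

In both cases $\|M_t\|\le\sqrt s$. The first two letters, $Q$ and $R^\top$, must both open pairs, so their norms are at most $\sqrt a$ and $\sqrt b$. The last two letters, $R$ and $Q^\top$, must both close pairs, so their norms are at most $\sqrt b$ and $\sqrt a$. This proves (12). Exchanging $Q$ and $R$ gives the same bound for $G^\top G$.

**Summation.** The matrix $\hat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ has the same law as $-\hat G$. Also $((2p-1)!!)^2\le(2p)!$. For $0<\theta\le1/(2s)$, (12) therefore gives
$$\mathbb Ee^{\theta\hat G}=\mathbb E\cosh(\theta\hat G)\preceq\Big(1+\sum_{p\ge1}\theta^{2p}ab\,s^{2p-2}\Big)\mathrm{Id}\preceq e^{2\theta^2ab}\,\mathrm{Id}.$$
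Take $\theta=\min\{1/(2s),\sqrt{q/(dab)}\}$. By Fact 9,
$$\mathbb E\exp\Big(\theta\Big\|\sum_mG_m\Big\|\Big)\le2Ne^{2d\theta^2ab}\le e^{3q}.$$
Hence $\theta\|\sum_mG_m\|$ exceeds $3q+t$ with probability at most $e^{-t}$. The $L^q$ norm of $\|\sum_mG_m\|$ is thus at most $Cq/\theta\le C(\sqrt{qdab}+qs)$. ∎

## Appendix C. Proof of Theorem 4

Let $y$ have law (3), and put $h_j=\mathbb E\,\mathrm{He}_j(y)/\sqrt{j!}$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Define $\phi(\rho)=\sum_jh_j^2\rho^j$, and let $c_t\ge0$ be the coefficient of $\rho^t$ in $\phi(\rho)^n$.

Let $\chi_\alpha$ denote the orthonormal multivariate Hermite polynomials. For one row and $\alpha\in\mathbb N^d$, the Hermite generating function gives
$$\mathbb E[\chi_\alpha(X_i)\mid v]=h_{|\alpha|}\sqrt{|\alpha|!/\alpha!}\;v^\alpha .$$
Let $v'$ be an independent copy of $v$. Multiplying over the rows and using the multinomial theorem gives the formula of [20, Lemma 6.4], in which $\alpha$ now ranges over $\mathbb N^{n\times d}$:
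$$\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathcal P}\chi_\alpha)^2=\sum_{t=1}^Dc_t\,\mathbb E\langle v,v'\rangle^t\le\sum_{t=1}^Dc_t\,(t/d)^{t/2}.\tag{13}$$
By Cauchy–Schwarz in the Hermite basis, it suffices to bound (13) by $C\gamma$.

The odd $h_j$ vanish. The mean of $\mathrm{He}_{2j}$ under $N(0,\sigma^2)$ is $(2j-1)!!\,(\sigma^2-1)^j$, so
$$h_{2j}=\frac{(2j-1)!!}{\sqrt{(2j)!}}\,\delta^j\Big(\eta\Big(\frac{1-\eta}\eta\Big)^j+(1-\eta)(-1)^j\Big).$$
Thus $h_2=0$, and $|h_{2j}|\le2\eta(\delta/\eta)^j$ for $j\ge2$. It follows that
$$\phi(\rho)\le1+8\delta^4\rho^4/\eta^2\qquad\text{whenever }\delta^2\rho^2\le\eta^2/2 .$$

For $1\le t\le D$, take $\rho_t=2\sqrt{t/d}$. This is admissible, because $\delta^2\rho_t^2\le4\gamma\eta^2d/(n\delta^2)\le4\gamma\eta^2$. Hence
$$c_t\rho_t^t\le\phi(\rho_t)^n-1\le e^{128\gamma t}-1 .$$
The right side of (13) is therefore at most $\sum_{t\ge1}2^{-t}(e^{128\gamma t}-1)$, which is at most $C\gamma$ for $\gamma\le1/400$. ∎

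## Appendix D. Preliminaries

**Fact 8 (Gaussian Singular Values [6]).** *For a standard Gaussian $m\times d$ matrix $G$ and $t\ge0$, each of the following holds with probability at least $1-e^{-t^2/2}$:*
$$\|G\|\le\sqrt m+\sqrt d+t,\qquad \min_{\|v\|=1}\|Gv\|\ge\sqrt m-\sqrt d-t .$$
*A union bound over sets of $m$ rows then shows that a Gaussian $X$ satisfies, for $1\le m\le n$,*
$$\mathbb P\big(\lambda_m(X)>C(d+m\log(en/m)+t)\big)\le e^{-t}.$$

**Fact 9 (Matrix Laplace Transform [22, Corollary 3.3, iterated]).** *For independent random symmetric matrices $S_i$ with finite $\mathbb Ee^{S_i}$, and a fixed symmetric matrix $H$,*
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iS_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{S_i}\Big).$$
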